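\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Exact Convergence Region of the Double Inertial\\ Forward-Backward Splitting Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
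\maketitle

\begin{abstract}
We study the forward-backward algorithm with two inertial parameters for the sum of an $\alpha$-cocoercive operator and a maximal monotone operator in a real Hilbert space. For constant relaxation in $(0,1]$ and a nonnegative first inertial parameter, we give an explicit condition that is necessary and sufficient for weak convergence on all solvable problems. The condition admits parameters for which the same iteration fails on a general operator with the same averagedness constant. It also admits step sizes above $4\alpha$, and this happens for some choice of the other parameters exactly when the second inertial parameter lies in $(-1,-7/16)$. Outside a critical case, the residual of the last iterate is $o(1/\sqrt{k})$. A version with variable relaxation contains the convergence theorem of I\c{s}\i k, Karahan and Erkaymaz.
\end{abstract}

\noindent\textbf{Keywords:} double inertia, monotone inclusion, forward-backward splitting, exact step size, weak convergence

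\section{Introduction}

Let $H$ be a real Hilbert space, let $A:H\to H$ be $\alpha$-cocoercive and let $B:H\to2^H$ be maximal monotone. We are concerned with finding $p\in H$ such that
\begin{equation}\label{prob}
0\in Ap+Bp .
\end{equation}
Composite convex minimization and many variational inequalities take this form. The forward-backward method of Lions and Mercier \cite{LM} iterates the operator
\[
\T=J^B_\lambda(I-\lambda A),\qquad J_\lambda^B=(I+\lambda B)^{-1},
\]
whose fixed points are the solutions of \eqref{prob}. For $\lambda<2\alpha$ this operator is $\kappa$-averaged with $\kappa=2\alpha/(4\alpha-\lambda)$. It remains conically averaged for $\lambda<4\alpha$, so suitably relaxed iterations converge in that larger range \cite{AT,BDP,GM}.

Inertia goes back to Polyak \cite{Pol} and was brought to monotone inclusions by Alvarez and Attouch \cite{AA}. With one inertial parameter $\vartheta\in[0,1)$ and relaxation $\E$, the forward-backward method is known to converge when
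\begin{equation}\label{onestep}
\E\kappa\,(1-\vartheta+2\vartheta^2)<(1-\vartheta)^2;
\end{equation}
see Attouch and Cabot \cite{AC} and Maul\'en, Fierro and Peypouquet \cite{MFP}.

A second inertial parameter was used by Iyiola and Shehu \cite{IS} for the proximal point method and by Jolaoso et al.\ \cite{JSYX} for the forward-backward method. In 2025, I\c{s}\i k, Karahan and Erkaymaz \cite{IKE} considered
\begin{align*}
w_k&=p_k+\vartheta(p_k-p_{k-1})+\delta(p_{k-1}-p_{k-2}),\\
p_{k+1}&=(1-\E_k)w_k+\E_k\T w_k .
\end{align*}
Their main theorem gives weak convergence for $\lambda<2\alpha$, $0<\underline\E<\E_k<1$, $0\le\vartheta<1/3$ and $-1<\delta\le0$ under several further inequalities. One of these can be written as
\begin{equation}\label{old}
(\vartheta-\delta)(1+\vartheta-\delta)<\nu_*\left[(1-\vartheta)^2+2\delta(1+\vartheta)+\delta^2\right]
\end{equation}
with $\nu_*=\underline\E(1-\kappa)/\kappa$. Iyiola, Jolaoso and Shehu \cite{IJS} treat the three-operator version with a constant relaxation $\E<1/\kappa$. Among their hypotheses is \eqref{old} with the better constant $\nu_*=(1-\E\kappa)/(\E\kappa)$. The conditions in \cite{IJS,IKE} are only sufficient, and both analyses rest on the averagedness of $\T$.

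The present paper makes the following contributions.
\begin{enumerate}
\item For $\vartheta\ge0$, $\delta\in\mathbb R$, $\lambda>0$ and $\E_k\equiv\E\in(0,1]$, we determine exactly when the method converges on every solvable problem, boundary cases included (Theorem \ref{main}). Linear problems in the plane turn out to be the worst case.
\item The exact region cannot be obtained from averagedness. It contains parameters for which the iteration fails on a $\kappa$-averaged map (Example \ref{ex1}). It also contains step sizes $\lambda>4\alpha$, which one-step inertia never allows (Corollary \ref{four} and Example \ref{ex2}).
\item Outside a critical case we prove a last-iterate rate (Theorem \ref{rate}) and allow variable relaxation (Theorem \ref{var}). The latter result contains the theorem of \cite{IKE} and the forward-backward case of the weak convergence result of \cite{IJS}.
\end{enumerate}

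Several of our tools come from earlier work. The lima\c{c}on in our criterion is the scaled relative graph of the forward-backward operators, computed for $\lambda<2\alpha$ by Huang, Ryu and Yin \cite{HRY}. Planar linear problems are a standard source of lower bounds; see \cite{She} for a recent instance. Weighting quadratic inequalities and testing them in the frequency domain is the method of integral quadratic constraints \cite{LRP,MR}. Zhang et al.\ \cite{ZBLG} used it with monotonicity between consecutive iterates. In general that method gives only sufficient conditions. The main new step here is Lemma \ref{mult}: if $A$ and $B$ receive different weights, then nothing is lost, and a memory of one step is enough.

\section{Preliminaries}

We write $\rightharpoonup$ for weak convergence and $\Delta f_k=f_k-f_{k-1}$ for the backward difference. The plane is identified with $\mathbb C$, with inner product $\re(p\bar y)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

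\begin{description}
\item[(i)] $A$ is \emph{$\alpha$-cocoercive} if $\langle Ap-Ay,p-y\rangle\ge\alpha\|Ap-Ay\|^2$ for all $p,y$. It is then Lipschitz continuous.
\item[(ii)] $B$ is \emph{monotone} if $\langle p-y,f-g\rangle\ge0$ whenever $f\in Bp$ and $g\in By$. It is \emph{maximal monotone} if it has no proper monotone extension.
\item[(iii)] A map $S$ is \emph{$\kappa$-averaged}, where $0<\kappa<1$, if for all $p,y$
\[
\|Sp-Sy\|^2+\tfrac{1-\kappa}{\kappa}\|(I-S)p-(I-S)y\|^2\le\|p-y\|^2 .
\]
\end{description}

Every quadratic form $\mathcal F$ satisfies, for $a\in\mathbb R$,
\begin{equation}\label{quad}
\mathcal F(f_k+a\Delta f_k)=\mathcal F(f_k)+a\big(\mathcal F(f_k)-\mathcal F(f_{k-1})\big)+a(1+a)\mathcal F(\Delta f_k).
\end{equation}

\begin{lemma}\label{opial}
Let $A$ be cocoercive and $B$ maximal monotone, with $(A+B)^{-1}(0)\ne\emptyset$. Suppose that $w_k-p_k\to0$, that $w_k-\T w_k\to0$, and that $\|p_k-p^*\|$ converges for every solution $p^*$ of \eqref{prob}. Then $\{p_k\}$ converges weakly to a solution.
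\end{lemma}

\begin{proof}
With $y_k=\T w_k$ we have $\lambda^{-1}(w_k-y_k)-Aw_k+Ay_k\in(A+B)y_k$, and the left side tends to $0$. The operator $A+B$ is maximal monotone, so its graph is sequentially closed in the weak--strong topology \cite{BC}. Hence every weak cluster point of $\{p_k\}$ is a solution. Opial's lemma \cite[Lemma 2.47]{BC} gives the conclusion.
\end{proof}

\begin{lemma}\label{diff}
If $\{f_k\}$ is bounded and $\Delta^nf_k\to0$ for some $n\ge1$, then $\Delta f_k\to0$.
\end{lemma}

\begin{proof}
For $n=2$ and fixed $i$ we have $i\Delta f_k=f_{k+i}-f_k+o(1)$. Thus $\limsup\|\Delta f_k\|\le 2\sup\|f_k\|/i$ for every $i$. For larger $n$, apply this to $\Delta^{n-2}f$ and descend.
\end{proof}

\section{Main Results}

The algorithm is that of \cite{IKE}, with wider ranges for the parameters.

\begin{algorithm}\label{alg}\leavevmode

\textbf{Step 1.} Fix $\lambda>0$, $\vartheta\ge0$, $\delta\in\mathbb R$, numbers $\E_k>0$ and points $p_{-1},p_0,p_1\in H$.

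\textbf{Step 2.} For $k=1,2,\dots$ compute
\[
w_k=p_k+\vartheta\Delta p_k+\delta\Delta p_{k-1},\qquad p_{k+1}=(1-\E_k)w_k+\E_k\T w_k .
\]
\end{algorithm}

\noindent\textbf{Assumption A.} $A$ is $\alpha$-cocoercive, $B$ is maximal monotone and $(A+B)^{-1}(0)\neq\emptyset$.

\medskip
Fix $\E>0$. Until Theorem \ref{var} we take $\E_k\equiv\E$. Put
\[
\gamma=\frac{\lambda}{2\alpha},\qquad e=1-\E,\qquad s=1-\vartheta-\delta,
\]
and define the polynomials
\[
\sw(\zeta)=1-(1-\zeta)(1-\vartheta\zeta-\delta\zeta^2),\qquad \sy(\zeta)=\frac{1-e\,\sw(\zeta)}{\E}.
\]

\noindent\textbf{Assumption B.}
\begin{description}
\item[(i)] $\delta>-1$ and $\vartheta+\delta<1$.
\item[(ii)] For every $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\zeta\ne1$, the values $\sw=\sw(\zeta)$ and $\sy=\sy(\zeta)$ satisfy
\[
\gamma\big(|\sy||\sw|-\re(\sy\bar\sw)\big)<|\sy|^2-\re(\sy\bar\sw).
\]
\end{description}

Since $\vartheta\ge0$, condition (i) says that both roots of $t^2-\vartheta t-\delta$ lie in the open unit disc. Condition (ii) is an explicit upper bound on the step size. Geometrically, it says that the curve $\sy/\sw$ meets the region $\{\rho\exp(i\phi):0\le\rho\le\gamma+(1-\gamma)\cos\phi\}\cup\{0\}$ only when $\zeta=1$.

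It is convenient to use the variable $x=1-\re\zeta\in[0,2]$. Direct expansion gives
\begin{gather*}
q:=|1-\vartheta\zeta-\delta\zeta^2|^2=s^2+\big(2\vartheta(1-\delta)+8\delta\big)x-4\delta x^2,\\
W:=|\sw|^2=1+2xL,\qquad Y:=|\sy|^2=1+\frac{2ex}{\E^2}(q-\E L),\qquad |\sy-\sw|^2=\frac{2xq}{\E^2},
\end{gather*}
where
\[
L=L_0+L_1x,\qquad L_0=(\vartheta+\delta)(1+\vartheta+\delta)+2\delta,\qquad L_1=-2\delta(1+\vartheta).
\]
We regard all of these as polynomials in $x$. Set $G=2Y-2(1-\gamma)\re(\sy\bar\sw)$ and
\[
\Phi=\Phi_\gamma=\frac2\E(\nu q-L),\qquad \nu=\frac{2-\gamma-\E}{\E}.
\]
Then
\begin{equation}\label{Phi}
x\Phi=Y-W+(1-\gamma)|\sy-\sw|^2=G-\gamma(W+Y).
\end{equation}
Consequently, Assumption B(ii) is equivalent to
\begin{equation}\label{crit}
G-2\gamma\sqrt{WY}=x\Phi+\gamma\big(\sqrt W-\sqrt Y\big)^2>0\qquad(0<x\le2).
\end{equation}
The term $x\Phi$ is the margin that averagedness provides. The square is the additional margin that comes from the forward-backward structure.

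\begin{lemma}\label{basic}
Under Assumption B the following hold.
\begin{description}
\item[(i)] $\Phi_\gamma(0)\ge0$.
\item[(ii)] If $0\le\gamma'<\gamma$, then Assumption B holds for $\gamma'$ and $\Phi_{\gamma'}(0)>0$.
\item[(iii)] $\Phi_0>0$ on $[0,2]$. If $\gamma\ge1$, then $\Phi_1>0$ on $(0,2]$, and if $\gamma>1$, then $\Phi_1>0$ on $[0,2]$.
\end{description}
\end{lemma}

\begin{proof}
The square in \eqref{crit} is $O(x^2)$, which gives (i). The coefficient of $\gamma$ in Assumption B(ii) is nonnegative, and $\Phi_{\gamma'}(0)=\Phi_\gamma(0)+2(\gamma-\gamma')s^2/\E^2$. This gives (ii). For $\gamma'=0$ and $\gamma'=1$, Assumption B(ii) implies $x\Phi_0>0$ and $x\Phi_1=Y-W>0$ respectively. Together with (ii), this gives (iii).
\end{proof}

For $a,b\ge0$ define the weights $\psi_A=1+2a(1+a)x$ and $\psi_B=1+2b(1+b)x$, and let
\begin{equation}\label{Psi}
\Psi=\psi_A\psi_BG-\gamma\psi_A^2W-\gamma\psi_B^2Y
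=\psi_A\psi_B\,x\Phi+\gamma(\psi_B-\psi_A)(\psi_AW-\psi_BY).
\end{equation}
This is a polynomial of degree at most $5$, with $\Psi(0)=0$ and $\Psi'(0)=\Phi(0)$. By the arithmetic-geometric mean inequality, $\Psi>0$ on $(0,2]$ implies \eqref{crit}. The next lemma is the converse.

\begin{lemma}\label{mult}
Let $0<\E\le1$ and let Assumption B hold. Then there are $a,b\ge0$ such that $\Psi>0$ on $(0,2]$.
\end{lemma}

\begin{proof}
If $\gamma=1$, take $a=b=0$ and use Lemma \ref{basic}(iii). Let $\gamma\neq1$, and put
\[
(P,\widetilde P,m)=\Big(Y,\,W,\,\frac{\gamma e}{e+1-\gamma}\Big)\ \text{ if }\gamma<1,\qquad
(P,\widetilde P,m)=(W,Y,0)\ \text{ if }\gamma>1 .
\]
By \eqref{Phi}, the polynomial $U=G-2\gamma P$ equals $(1-\gamma)x\Phi_0$ if $\gamma<1$, and $x(\Phi+\gamma\Phi_1)$ if $\gamma>1$. For an affine function $\ell=\ell_0+\ell_1x$ define
\[
F=F_\ell=\ell^2\Phi+\ell U-\gamma xP,\qquad D=2\ell\Phi+U .
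\]
Then $\deg F\le4$, and expansion gives, for every affine $h$ and real $\eta$,
\begin{gather}
xF=\ell(\ell+x)G-\gamma\ell^2\widetilde P-\gamma(\ell+x)^2P,\label{xF}\\
F_{\ell+\eta h}=F+\eta hD+\eta^2h^2\Phi,\label{pert}\\
D^2=4\Phi F+G^2-4\gamma^2WY .\label{disc}
\end{gather}
Call $\ell$ \emph{admissible} if $\ell_0>0$ and $\ell_1\ge m$. Call it \emph{good} if, in addition, $F_\ell>0$ on $(0,2]$. It suffices to find a good $\ell$. Indeed, by \eqref{xF} we can then take $(\psi_A,\psi_B)=(\ell,\ell+x)/\ell_0$ if $\gamma<1$, and $(\psi_A,\psi_B)=(\ell+x,\ell)/\ell_0$ if $\gamma>1$.

By \eqref{crit} and \eqref{disc}, $D\ne0$ at each zero of $F$ in $(0,2]$. At such a zero, \eqref{xF} and its derivative with respect to $\ell$ give
\begin{equation}\label{side}
\ell(\ell+x)D=\gamma\big[(\ell+x)^2P-\ell^2\widetilde P\big].
\end{equation}

\medskip\noindent\textbf{Step 1.} \emph{If $\Phi\ge0$ on $[0,2]$, then a good $\ell$ exists.}

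Here $U/x>0$ on $[0,2]$ by Lemma \ref{basic}(iii). So $\ell=\ell_0+mx$ is good for large $\ell_0$.

This settles the case $\delta\ge0$. In that case $\Phi(0)\ge0$ gives $\nu\ge L_0/s^2\ge0$, while $q\ge s^2$ and $L\le L_0$ on $[0,2]$. From now on let $d=-\delta\in(0,1)$. Note that $\vartheta<1+d<2$.

\medskip\noindent\textbf{Step 2.} \emph{Let $\ell$ be admissible with $\ell_1=m$. Then $\deg F\le3$. If moreover $F(2)=0$ and $D(2)<0$, then the coefficient $F_3$ of $x^3$ in $F$ is positive.}

Put $\mu=-\sw(-1)=1+2\vartheta+2d>1$ and $\tau=\sqrt{Y(2)/W(2)}=(e+1/\mu)/\E$. Assumption B(ii) at $\zeta=-1$ says that
\begin{equation}\label{tau}
2\gamma<1+\tau .
\end{equation}

First let $\gamma<1$, and write $\epsilon=1-\gamma$. Substituting the formulas for $\Phi$, $\Phi_0$ and $Y$, we get
\[
\tfrac{\E^2}{2}F=q\,(\ell+x)\big((e+\epsilon)\ell-\gamma ex\big)-\E L\,(\ell^2+\epsilon\ell x-\gamma ex^2)-\tfrac{\gamma\E^2}{2}x .
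\]
Since $(e+\epsilon)m=\gamma e$, the degree is at most $3$, and
\[
\tfrac{\E^2}{4d}F_3=2(e+\epsilon)(1+m)\ell_0-\E(1+\vartheta)m(m-e)\ge2\epsilon(1+m)\ell_0-3m^2 .
\]
This is positive if $m=0$, so assume $m>0$. By \eqref{side}, the hypotheses at $x=2$ give $\tau<1$ and $(\ell_0+2m)(1-\tau)>2\tau$. From $\tau>e/(1-e)$ and \eqref{tau} we obtain $1/e>(1+\tau)/\tau$ and $\epsilon/\gamma>(1-\tau)/(1+\tau)$. Therefore
\[
\frac1m=\frac1\gamma+\frac{\epsilon}{\gamma e}>\frac1\gamma+\frac{1-\tau}{\tau}.
\]
It follows that $m<\tau$ and $\tau-m(1-\tau)>m\tau/\gamma$. As $1-\tau<2\epsilon$, we get
\[
\epsilon\ell_0>\frac{2\epsilon\,(\tau-m(1-\tau))}{1-\tau}>\frac{m\tau}{\gamma}.
\]
Also $(1+m)\tau>m(1+\tau)>2m\gamma$. Hence $2\epsilon(1+m)\ell_0>4m^2$, and $F_3>0$.

Now let $\gamma>1$. Then $\ell=\ell_0$ is constant, the degree is at most $3$, and
\[
\tfrac{\E^2}{4d}F_3=2\ell_0(2-\E-\gamma\E)-\gamma\E^2(1+\vartheta).
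\]
By \eqref{side}, $\ell_0(\tau-1)>2$. Since $0<\E(\tau-1)<2e$, this gives $e>0$ and $\ell_0>\E/e$. By \eqref{tau}, $\gamma\E<\frac12(1+1/\mu)<1$. Hence $2-\E-\gamma\E>e$ and $\gamma\E(1+\vartheta)<1+\vartheta/2<2$. Again $F_3>0$.

\medskip\noindent\textbf{Step 3.} \emph{Suppose that $\Phi$ takes a negative value on $[0,2]$, and that $F_\ell\ge0$ on $[0,2]$ for some admissible $\ell$. Then a good $\ell$ exists.}

Suppose first that $F\not\equiv0$. Let $\mathcal Z$ be the set of zeros of $F$ in $(0,2]$, which we may assume nonempty, and let $n$ be the order of vanishing of $F$ at $0$. Zeros in $(0,2)$ have even multiplicity. Hence $|\mathcal Z|\le2$ and $n\le3$, and $|\mathcal Z|=1$ if $n\ge2$. If $n\ge1$, then $\Phi(0)=D(0)=0$.

By \eqref{pert} and compactness, $\ell+\eta h$ is good for small $\eta>0$ provided that the affine function $h$ has three properties:
\begin{itemize}
\item[(a)] $hD>0$ on $\mathcal Z$;
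\item[(b)] $h'\ge0$ if $\ell_1=m$;
\item[(c)] $F_{\ell+\eta h}>0$ on a fixed interval $(0,x_0)$ for all small $\eta>0$.
\end{itemize}
We choose $h$ according to $n$.

Let $n\le1$. Then (c) holds for every $h$. If $D$ has one sign on $\mathcal Z$, take $h=\pm1$. Otherwise $\mathcal Z=\{x_1<x_2\}$, and we take $h=D(x_2)\big(x-\frac{x_1+x_2}2\big)$. If (b) failed, we would have $\ell_1=m$ and $D(x_2)<0$. The bound $\deg F\le3$ would then force $x_2=2$ and $F=c(x-x_1)^2(2-x)$, contrary to Step 2.

Let $n=2$ and $\mathcal Z=\{x_2\}$. Take $h=D(x_2)x$. The perturbation in \eqref{pert} is $O(\eta x^2)$, so (c) holds. If (b) failed, we would get $x_2=2$ and $F=cx^2(2-x)$, again contrary to Step 2.

Let $n=3$. Then $F=cx^3(2-x)$ has degree $4$, so $\ell_1>m$. Take $h(0)=D'(0)$ and $h(2)=D(2)$. If $D'(0)=0$, the perturbation is $O(\eta x^3)$. Otherwise it equals $\eta x\big(D'(0)^2+O(x)+O(\eta)\big)$. In both cases (c) holds.

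It remains to treat $F\equiv0$. Then $\Phi(0)=0$, that is, $\nu s^2=L_0$. Put $\sigma=\vartheta-d=1-s\in(-1,1)$, so that $L_0=\sigma(1+\sigma)-2d$.

Suppose that $\gamma<1$ or $\ell_1>0$. Then the coefficient of $Y$ in \eqref{xF} vanishes at a negative value of $x$, and \eqref{xF} shows that $W=1+2L_0x+2L_1x^2$ vanishes there too. Thus $L_0>0$, so $\sigma>0$, and
\[
0\le L_0^2-2L_1=(1+\sigma)^2(\sigma^2-4d).
\]
It follows that
\[
q'(0)\ge2\sigma-6d\ge2\sigma-\tfrac32\sigma^2\ge2\sigma s\ge s^2L_0 .
\]
Hence $\nu q'(0)\ge L_0^2\ge L_1$, which means $\Phi'(0)\ge0$. Since $\nu>0$, the polynomial $\Phi$ is convex, so $\Phi\ge0$ on $[0,2]$. This was excluded.

Therefore $\gamma>1$ and $\ell=\ell_0$. The polynomial $D$ has no zero in $(0,2]$, and Step 2 shows that it is positive there. If it vanishes at $0$ to order at most $2$, then $F_{\ell+\eta x}\ge c\eta x^3-C\eta^2x^3$, and $\ell+\eta x$ is good for small $\eta$.

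We show that a higher order is impossible. The identity $F\equiv0$ gives $\ell_0D=\ell_0^2\Phi+\gamma xW$. A zero of order $3$ would therefore force
\[
\ell_0^2\Phi=-\gamma x(1+2L_0x).
\]
The coefficients of $x^2$ give $8d\nu\ell_0^2/\E=-2\gamma\nu s^2$, so $\nu=L_0=0$. Now $F\equiv0$ reads $\ell_0(\Phi+\gamma\Phi_1)=2\gamma(1+L_1x^2)$. Comparing the quadratic and constant coefficients gives $4d/s^2=L_1$, that is, $s^2(1+\vartheta)=2$. But $L_0=0$ implies $\sigma>0$, and then $s^2(1+\vartheta)<(1-\sigma)(2+\sigma)<2$. This is a contradiction.

\medskip\noindent\textbf{Step 4.} \emph{Continuation in $\gamma$.}

Let $\gamma_0=0$ if $\gamma<1$, and $\gamma_0=1$ if $\gamma>1$. By Lemma \ref{basic}, Steps 1--3 apply with any $\gamma'\in(\gamma_0,\gamma]$ in place of $\gamma$. Since $\Phi_{\gamma_0}>0$ on $[0,2]$, Step 1 provides a good $\ell$ for $\gamma'$ close to $\gamma_0$. Let $\gamma^*$ be the supremum of the $\gamma'\in(\gamma_0,\gamma]$ that have a good $\ell$.

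We claim that $\gamma^*$ has one. By Step 1 we may assume that $\Phi_{\gamma^*}(\bar x)<0$ for some $\bar x\in(0,2]$. Take $\gamma_i\to\gamma^*$ with good functions $\ell^i$. The inequalities $F_{\ell^i}(\bar x)>0$ bound $\ell^i(\bar x)$, and hence both coefficients of $\ell^i$. A limit point $\ell$ satisfies $\ell_0\ge0$, $\ell_1\ge m$ and $F_\ell\ge0$ on $[0,2]$, for the value $\gamma^*$. If $\ell_0=0$, then $F_\ell=-\gamma^*x+O(x^2)$, which is impossible. So $\ell$ is admissible, and Step 3 proves the claim.

If $\gamma^*<\gamma$, then $\Phi_{\gamma^*}(0)>0$. A good $\ell$ for $\gamma^*$ then has $F_\ell>0$ on all of $[0,2]$. This persists after small changes of $\gamma^*$ and $\ell_1$, contradicting the definition of $\gamma^*$. Thus $\gamma^*=\gamma$.
\end{proof}

We next turn positivity of $\Psi$ into an energy estimate. For later use we do so for \emph{arbitrary} sequences $\{p_k\}$ and $\{u_k\}$ in $H$, indexed by $\mathbb Z$. Define $w_k$ as in Algorithm \ref{alg}, and put
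\begin{gather*}
r_k=(w_k-p_{k+1})/\E,\qquad y_k=w_k-r_k,\qquad v_k=r_k-u_k,\\
\xi_k=(w_k,u_k),\qquad\chi_k=(y_k,v_k),\qquad z_k=(\Delta p_{k+1},u_k).
\end{gather*}
With the quadratic forms $\cA(w,u)=2\langle w,u\rangle-\|u\|^2/\gamma$ and $\cB(y,v)=2\langle y,v\rangle$, let
\begin{align*}
S_k&=\cA(\xi_k)+\cB(\chi_k)+a(1+a)\cA(\Delta\xi_k)+b(1+b)\cB(\Delta\chi_k),\\
\Sigma_k&=\cA(\xi_k+a\Delta\xi_k)+\cB(\chi_k+b\Delta\chi_k),\\
R_k&=a\cA(\xi_k)+b\cB(\chi_k),\\
\Gamma_k&=\|p_k\|^2-\vartheta\|p_{k-1}\|^2-\delta\|p_{k-2}\|^2 .
\end{align*}
By \eqref{quad}, $\Sigma_k=S_k+\Delta R_k$. Finally, let
\[
\Omega_k=\sum_{|i-k|\le4}\|z_i\|^2,\qquad \Pi_k=\sum_{|i-k|\le5}\big(\|p_i\|^2+\|u_i\|^2\big).
\]

\begin{lemma}\label{energy}
Let $\E>0$, let Assumption B(i) hold, and suppose that $\Psi>0$ on $(0,2]$. Put $j=0$ if $\Phi(0)>0$, and $j=4$ otherwise. There are $c,C>0$, depending only on the parameters, such that for all sequences as above and all $N\ge M+5$,
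\begin{gather}
\Gamma_{N+1}+\E\sum_{k=M}^NS_k+c\sum_{k=M}^N\|\Delta^jz_k\|^2\le\Gamma_M+C(\Omega_M+\Omega_N),\label{E1}\\
c\|p_{N+1}\|^2+\E\sum_{k=M}^N\Sigma_k+c\sum_{k=M}^N\|\Delta^jz_k\|^2\le C\,\Pi_M .\label{E2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\cQ_k=\Gamma_k-\Gamma_{k+1}-\E S_k$. Expanding $\|w_k\|^2$, we find $\Gamma_{k+1}-\Gamma_k=\|p_{k+1}\|^2-\|w_k\|^2+\Lambda_k$, where
\[
\Lambda_k=\vartheta(1+\vartheta)\|\Delta p_k\|^2+2\delta(1+\vartheta)\langle\Delta p_k,\Delta p_{k-1}\rangle+\delta(1+\delta)\|\Delta p_{k-1}\|^2 .
\]
Moreover,
\begin{equation}\label{sum}
\cA(\xi_k)+\cB(\chi_k)=2\langle y_k,r_k\rangle+2\langle r_k,u_k\rangle-\|u_k\|^2/\gamma .
\end{equation}
Since $p_{k+1}=w_k-\E r_k$, we obtain
\begin{align*}
-\cQ_k={}&\Lambda_k-\E(2-\E)\|r_k\|^2+2\E\langle r_k,u_k\rangle-\tfrac\E\gamma\|u_k\|^2\\
&+\E a(1+a)\cA(\Delta\xi_k)+\E b(1+b)\cB(\Delta\chi_k).
\end{align*}
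Now $\E r_k=-\Delta p_{k+1}+\vartheta\Delta p_k+\delta\Delta p_{k-1}$. So $\cQ_k$ is a fixed linear combination of inner products of the components of $z_k,\dots,z_{k-3}$.

To find the Fourier symbol of this form, evaluate it in $\mathbb C$ on $p_{k+1}=\zeta^{-k}p$ and $u_k=\zeta^{-k}u$, where $|\zeta|=1$ and $\zeta\neq1$. Then $z_k=\zeta^{-k}((1-\zeta)p,u)$, $w_k=\sw p_{k+1}$, $y_k=\sy p_{k+1}$, and $\Gamma_k$ is constant. Completing the square in $u$ gives
\begin{align*}
\cQ_k/\E&=-\psi_A\cA(\sw p,u)-\psi_B\cB\big(\sy p,(\sw-\sy)p-u\big)\\
&=\frac{\Psi}{\psi_A}|p|^2+\frac{\psi_A}{\gamma}\Big|u-\frac{\gamma}{\psi_A}(\psi_A\sw-\psi_B\sy)p\Big|^2 .
\end{align*}
We have $\Psi\ge cx^{j+1}$ and $2x=|1-\zeta|^2$. Also $|\psi_A\sw-\psi_B\sy|\le C|1-\zeta|$, because this trigonometric polynomial vanishes at $\zeta=1$. Hence the symbol is at least $c|1-\zeta|^{2j}|z_0|^2$.

Parseval's identity, applied in each coordinate of an orthonormal basis of $H$, now gives $\sum_k\cQ_k\ge c\sum_k\|\Delta^jz_k\|^2$ for every finitely supported sequence $z$. Apply this to the sequence that equals $z_k$ for $M\le k\le N$ and $0$ otherwise. The truncation affects only boundedly many terms, of total size at most $C(\Omega_M+\Omega_N)$. This proves \eqref{E1}.

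Inequality \eqref{E2} involves only $p_k$ with $k\le N+1$ and $u_k$ with $k\le N$. We may therefore redefine the later terms by
\[
u_k=\frac a{1+a}u_{k-1},\qquad v_k=\frac b{1+b}v_{k-1},\qquad p_{k+1}=w_k-\E(u_k+v_k)\qquad(k>N).
\]
Then $\Sigma_k=0$ for $k>N$. For $k\ge N$, the vector $\Xi_k=(\Delta p_{k+1},\Delta p_k,u_k,v_k)$ evolves under a fixed real $4\times4$ matrix. Its eigenvalues are $a/(1+a)$, $b/(1+b)$ and the roots of $t^2-\vartheta t-\delta$, and they all lie in the open unit disc. Thus $p_k$ tends to some $p_\infty$, while $\Omega_k\to0$, $R_k\to0$ and $\Gamma_k\to s\|p_\infty\|^2$. Letting the upper index in \eqref{E1} tend to infinity, we obtain
\begin{equation}\label{E3}
s\|p_\infty\|^2+\E\sum_{k=M}^N\Sigma_k+c\sum_{k\ge M}\|\Delta^jz_k\|^2\le\Gamma_M-\E R_{M-1}+C\Omega_M\le C\,\Pi_M .
\end{equation}
Both $\|p_\infty-p_{N+1}\|^2$ and $\sum_{k\ge N+j}\|\Delta^jz_k\|^2$ are fixed nonnegative quadratic forms in $\Xi_N$. If the second vanishes, then $(z_k)_{k\ge N}$ is a polynomial in $k$ that tends to $0$. It is therefore zero, and the first form vanishes too. So the first form is at most $C$ times the second when $H=\mathbb R$, and hence, coordinatewise, in every $H$. Together with \eqref{E3}, this proves \eqref{E2}.
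\end{proof}

\begin{lemma}\label{bounded}
Let $\E_k\equiv\E\in(0,1]$ and let Assumptions A and B hold. Then the sequence of Algorithm \ref{alg} is bounded, $\Delta p_k\to0$, and $\|p_k-p^*\|$ converges for every solution $p^*$.
\end{lemma}

\begin{proof}
Replace $A$ by $A(\cdot+p^*)-Ap^*$ and $B$ by $B(\cdot+p^*)+Ap^*$. This only translates the iterates, so we may assume that $p^*=0$, $A0=0$ and $0\in B0$. Take $a,b$ from Lemma \ref{mult}, put $u_k=\lambda Aw_k$ for $k\ge1$, and set all undefined $p_k$ and $u_k$ equal to $0$. For $k\ge1$ we then have $y_k=\T w_k$ and $v_k\in\lambda By_k$. Cocoercivity and monotonicity give
\begin{equation}\label{mono}
\cA(\xi_k),\quad\cB(\chi_k),\quad\cA(\xi_k-\xi_i),\quad\cB(\chi_k-\chi_i)\ \ge\ 0\qquad(i,k\ge1).
\end{equation}
So $S_k\ge0$ and $R_k\ge0$ for $k\ge2$, and $\sum_{k=2}^N\Sigma_k\ge-R_1$. By \eqref{E2}, $\{p_k\}$ is bounded and $\sum_k\|\Delta^jz_k\|^2<\infty$.

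Lemma \ref{diff} now gives $\Delta p_k\to0$, and therefore $r_k\to0$. The sequences $\{y_k\}$ and $\{u_k\}$ are bounded, and the expression \eqref{sum} is nonnegative. Hence $u_k\to0$, and so $\Omega_k\to0$. By \eqref{E1}, $\limsup\Gamma_k\le\Gamma_M+C\Omega_M$ for every $M\ge2$. Thus $\Gamma_k$ converges. Since $\Gamma_k-s\|p_k\|^2\to0$ and $s>0$, so does $\|p_k\|$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\alpha,\lambda>0$, $\vartheta\ge0$, $\delta\in\mathbb R$ and $\E_k\equiv\E\in(0,1]$. The following statements are equivalent.
\begin{description}
\item[(a)] For every real Hilbert space, all $A$ and $B$ satisfying Assumption A and all starting points, the sequence of Algorithm \ref{alg} converges weakly to a point of $(A+B)^{-1}(0)$.
\item[(b)] The sequence converges, for all starting points, whenever $H=\mathbb C$, Assumption A holds, and $A$ and $J_\lambda^B$ are multiplications by complex numbers.
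\item[(c)] Assumption B holds.
\end{description}
\end{theorem}

\begin{proof}
Lemmas \ref{bounded} and \ref{opial} show that (c) implies (a). Clearly (a) implies (b).

Assume (b). For $A=B=0$ we have $\Delta p_{k+1}=\vartheta\Delta p_k+\delta\Delta p_{k-1}$. All solutions of this recurrence must tend to $0$, which gives Assumption B(i).

Suppose that Assumption B(ii) fails at some $\zeta$. Then $\sw(\zeta)\ne0$, since otherwise the inequality would read $0<\E^{-2}$. The number $t=\sy(\zeta)/\sw(\zeta)$ satisfies
\begin{equation}\label{lim}
|t|^2\le(1-\gamma)\re t+\gamma|t| .
\end{equation}
If $t=0$, take $A=0$ and let $B$ be the normal cone operator of $\{0\}$. Otherwise let $\lambda A$ and $\lambda B$ be multiplication by
\[
t_A=\gamma\Big(1-\frac t{|t|}\Big)\qquad\text{and}\qquad t_B=\frac{1-t_A}{t}-1
\]
respectively. We have $\re t_A=|t_A|^2/(2\gamma)$, so $A$ is $\alpha$-cocoercive. By \eqref{lim}, $\re t_B\ge0$, so $B$ is maximal monotone. In both cases $0$ is a solution and $\T$ is multiplication by $t$.

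For $p_k=\zeta^{-k}$ we get $w_k=\sw p_{k+1}$ and $ew_k+\E\T w_k=(e\sw+\E\sy)p_{k+1}=p_{k+1}$. So this sequence is generated by the algorithm. It does not converge, which contradicts (b).
\end{proof}

The critical case $\Phi(0)=0$ is included in Theorem \ref{main}. Outside that case we also obtain a rate.

\begin{theorem}\label{rate}
Let $\E_k\equiv\E\in(0,1]$, let Assumptions A and B hold, and suppose that $\Phi(0)>0$. Then
\[
\|p_k-p_{k-1}\|=o(1/\sqrt k)\qquad\text{and}\qquad\|p_k-\T p_k\|=o(1/\sqrt k).
\]
\end{theorem}

\begin{proof}
Keep the setting of Lemma \ref{bounded}. Since $\Psi/x>0$ on $[0,2]$, we may perturb $a$ and $b$ so that both are positive. As $j=0$, the sequences $z$, $\Delta\xi$ and $\Delta\chi$ are square summable.

Put $\theta=b/(1+b)$ and $\pi_i=(1-\theta)\theta^i$, and let $(\cM_bf)_k=\sum_{i\ge0}\pi_if_{k-i}$. This averaging operator is the inverse of $I+b\Delta$ on bounded sequences. Define $\cM_a$ in the same way. We apply Lemma \ref{energy} to the square summable sequences
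\[
p'=\Delta\cM_a\cM_bp,\qquad u'=\Delta\cM_a\cM_bu,
\]
and mark the associated quantities with a prime. By linearity,
\[
\Sigma'_k=\cA\big((\Delta\cM_b\xi)_k\big)+\cB\big((\Delta\cM_a\chi)_k\big).
\]
Consider
\[
V_k=\sum_{i\ge0}\pi_i\cA(\xi_{k-i})-\cA\big((\cM_b\xi)_k\big)=\frac12\sum_{i,i'\ge0}\pi_i\pi_{i'}\cA(\xi_{k-i}-\xi_{k-i'}).
\]
By \eqref{mono}, only terms with $i\ge k$ or $i'\ge k$ can be negative. Hence $V_k\ge-C\theta^k$ for $k\ge1$. Applying \eqref{quad} to $\cM_b\xi$ gives
\[
V_k+b\Delta V_k=b(1+b)\cA\big((\Delta\cM_b\xi)_k\big).
\]
The right side is absolutely summable, so $\sum_k|V_k|<\infty$. Summing the identity, we also get
\[
b(1+b)\sum_{k=M}^N\cA\big((\Delta\cM_b\xi)_k\big)\ge-C\theta^M-b|V_{M-1}|\qquad(M\ge1).
\]
The term with $\cB$ is treated in the same way. Since $\sum_M\Pi'_M<\infty$, inequality \eqref{E2} yields a summable sequence $\{\varepsilon_M\}$ with $\|p'_{N+1}\|^2\le\varepsilon_M$ for $1\le M\le N-5$. Averaging over $N/2\le M\le N-5$ gives $\|p'_{N+1}\|^2=o(1/N)$.

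The first estimate follows from $\Delta p=(I+a\Delta)(I+b\Delta)p'$. The second follows from $\|p_k-\T p_k\|\le\|r_k\|+C\|w_k-p_k\|$.
\end{proof}

We now let the relaxation vary. The function $\Phi$ and Assumption B still refer to the fixed number $\E$.

\begin{theorem}\label{var}
Let Assumption A hold. The sequence of Algorithm \ref{alg} converges weakly to a solution in each of the following cases.
\begin{description}
\item[(i)] $\E\in(0,1]$, Assumption B holds, $\Phi(0)>0$, and $|\E_k/\E-1|\le\eta$ for all large $k$. Here $\eta>0$ is a constant depending only on $\gamma,\vartheta,\delta$ and $\E$.
\item[(ii)] $\E>0$, $\lambda\le4\alpha$, Assumption B(i) holds, $\Phi>0$ on $[0,2]$, and $0<\inf\E_k\le\sup\E_k\le\E$.
\end{description}
\end{theorem}

\begin{proof}
Normalize a given solution to $0$ as in Lemma \ref{bounded}. Put
\[
t_k=\E_k/\E,\quad\bar y_k=\T w_k,\quad\bar r_k=w_k-\bar y_k,\quad\bar u_k=\lambda Aw_k,\quad\bar v_k=\bar r_k-\bar u_k .
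\]
The pairs $(w_k,\bar u_k)$ and $(\bar y_k,\bar v_k)$ satisfy the inequalities \eqref{mono}, and $r_k=t_k\bar r_k$. In both cases we use Lemma \ref{energy} with $j=0$.

In case (i), take $a,b$ from Lemma \ref{mult}, let $\eta\le1/2$, and choose $u_k=t_k\bar u_k$. Then $v_k=t_k\bar v_k$ and $y_k=\bar y_k+(1-t_k)\bar r_k$, so
\begin{align*}
\cA(\xi_k)&=t_k\cA(w_k,\bar u_k)+t_k(1-t_k)\|\bar u_k\|^2/\gamma,\\
\cB(\chi_k)&=t_k\cB(\bar y_k,\bar v_k)+2t_k(1-t_k)\langle\bar r_k,\bar v_k\rangle .
\end{align*}
Moreover, $\xi_k$ and $\chi_k$ differ from the barred pairs by at most $C\eta(\|r_k\|+\|u_k\|)$. Hence, for large $k$, each of $\cA(\xi_k)$, $\cB(\chi_k)$, $\cA(\Delta\xi_k)$ and $\cB(\Delta\chi_k)$ is at least $-C\eta\sum_{i=k-3}^k\|z_i\|^2$. For a large fixed $M$ it follows that
\[
\sum_{k=M}^N\Sigma_k\ge-C\eta\sum_{k=M}^N\|z_k\|^2-C_M,
\]
with $C_M$ independent of $N$. For small $\eta$, the sum on the right is absorbed in \eqref{E2}.

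In case (ii), take $a=b=0$, so that $\Psi=x\Phi$, and choose $u_k=\gamma r_k$. By \eqref{sum} for the barred pairs and the bound $2\langle\bar r_k,\bar u_k\rangle-\|\bar u_k\|^2/\gamma\le\gamma\|\bar r_k\|^2$, we have $2\langle w_k,\bar r_k\rangle\ge(2-\gamma)\|\bar r_k\|^2$. Since $t_k\le1$ and $\gamma\le2$,
\[
\Sigma_k=S_k=2\langle w_k,r_k\rangle-(2-\gamma)\|r_k\|^2\ge0 .
\]

In both cases, \eqref{E2} shows that $\{p_k\}$ is bounded and $\sum\|z_k\|^2<\infty$. Then $\Gamma_{k+1}-\Gamma_k=-\E S_k-\cQ_k$ is bounded above by a nonnegative summable sequence. So $\Gamma_k$ converges, and hence so does $\|p_k\|$. Finally $\bar r_k\to0$, because $\inf t_k>0$, and Lemma \ref{opial} applies.
\end{proof}

\begin{remark}
For $\vartheta\ge0\ge\delta$ and $x\in[0,2]$ we have
\[
q\ge(1-\vartheta)^2+2\delta(1+\vartheta)+\delta^2,\qquad L\le L(2)=(\vartheta-\delta)(1+\vartheta-\delta).
\]
So \eqref{old} implies $\Phi>0$ on $[0,2]$ whenever $\nu\ge\nu_*>0$. In the setting of \cite{IKE}, take $\E=1$, so that $\nu=(1-\kappa)/\kappa\ge\nu_*$. In the setting of \cite{IJS}, $\nu=\nu_*$. The hypotheses of both papers imply Assumption B(i). Thus Theorem \ref{var}(ii) contains the theorem of \cite{IKE} and the forward-backward case of the weak convergence result of \cite{IJS}. For $\delta=0$, the inequality $\Phi(0)>0$ is \eqref{onestep}.
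\end{remark}

\begin{corollary}\label{four}
Fix $\delta\in\mathbb R$. There exist $\vartheta\ge0$, $\E\in(0,1]$ and $\lambda>4\alpha$ for which statement (a) of Theorem \ref{main} holds if and only if $-1<\delta<-7/16$.
\end{corollary}

\begin{proof}
The necessary condition $\Phi(0)\ge0$ reads
\begin{equation}\label{low}
\gamma\le2-\E\,\frac{s^2+L_0}{s^2},\qquad\text{where}\quad s^2+L_0=2\Big(s-\frac34\Big)^2+2\Big(\delta+\frac7{16}\Big).
\end{equation}
So $\gamma>2$ requires $\delta<-7/16$, and Assumption B(i) requires $\delta>-1$.

Conversely, let $-1<\delta<-7/16$ and $\vartheta=1/4-\delta$. Then $s=3/4$ and $L_0/s^2<-1$. Fix $\nu\in(L_0/s^2,-1)$ and let $\gamma=2-\E(1+\nu)>2$. We have $\nu q-L>0$ on an interval $[0,x_0]$ that does not depend on $\E$, so \eqref{crit} holds on $(0,x_0]$. On $[x_0,2]$, the function $|1-\sw|$ is bounded away from $0$. Hence $|\sy|\to\infty$ uniformly there as $\E\to0$, while $\sw$ and $\gamma$ stay bounded. Thus Assumption B holds for small $\E$.
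\end{proof}

\section{Numerical Examples}

Both examples are computed in exact arithmetic. We use the polynomial $F_\ell$ from the proof of Lemma \ref{mult} with a constant $\ell>0$. By \eqref{xF}, its positivity on $(0,2]$ implies \eqref{crit}.

\begin{example}[Beyond averagedness]\label{ex1}
Let $\lambda=\alpha$, $\E=1$ and $\vartheta=0$, so that $\gamma=1/2$ and $\kappa=2/3$. Condition \eqref{old} with $\nu_*\le1/2$ requires $\delta>2-\sqrt5\approx-0.236$. Take instead $\delta=-5/8$. Then $Y=1$ and
\[
\Phi=\tfrac52\big(x-\tfrac32\big)^2-\tfrac1{64},\qquad U=x\Big[\tfrac52\big(x-\tfrac54\big)^2+\tfrac7{32}\Big].
\]
With $\ell=3$ we get
\[
F_\ell\ge\tfrac{45}2\big(x-\tfrac32\big)^2+\tfrac5{32}x-\tfrac9{64}>0\qquad(0\le x\le2).
\]
So the algorithm converges on every solvable problem, with the rate of Theorem \ref{rate}.

On the other hand, $\Phi(3/2)<0$. Let $\zeta$ be a primitive cube root of unity, so that $x=3/2$, and let $t=\sy(\zeta)/\sw(\zeta)$. By \eqref{Phi}, $|t|^2+\frac12|1-t|^2<1$. Hence multiplication by $t$ is a $2/3$-averaged map. With this map in place of $\T$, the iteration has the periodic orbit $p_k=\zeta^{-k}$. No argument that uses only the averagedness constant of $\T$ can therefore prove convergence for these parameters.
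\end{example}

\begin{example}[A step size above $4\alpha$]\label{ex2}
Let $\vartheta=1$, $\delta=-2/3$ and $\E=1/20$. Then $s=2/3$ and $L_0=-8/9$, so \eqref{low} requires $\gamma\le41/20$. At $\gamma=41/20$ we have
\[
\Phi=\tfrac{160}3x(1-4x),\qquad\Phi_1=\tfrac{80}3(14-61x+76x^2),\qquad W=1-\tfrac{16}9x+\tfrac{16}3x^2 .
\]
With $\ell=1/10$ we get, for $x>0$,
\[
\frac{F_\ell}{x}=\frac{4501}{60}-\frac{14698}{45}x+\frac{1916}{5}x^2\ge75-327x+383x^2>0,
\]
because $327^2<4\cdot75\cdot383$. By Theorem \ref{main} and Lemma \ref{basic}(ii), the algorithm converges on every solvable problem if and only if $0<\lambda\le4.1\,\alpha$.
\end{example}

\section{Conclusion and Discussion}

For constant relaxation in $(0,1]$ and $\vartheta\ge0$, Assumption B describes exactly the parameters for which the double inertial forward-backward algorithm always converges weakly. The gain over averagedness comes from using the cocoercivity of $A$ and the monotonicity of $B$ between consecutive iterates, with different weights. The examples concern guaranteed convergence, and we make no claim that the new parameters are faster in practice.

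Some cases are not settled here. For $\E>1$, the proof of Theorem \ref{main} shows that Assumption B is still necessary, and Lemma \ref{energy} still applies whenever $\Psi>0$ on $(0,2]$, but we have not proved Lemma \ref{mult} in that range. For variable relaxation, Theorem \ref{var} gives sufficient conditions only. We also give no rate in the critical case $\Phi(0)=0$.

\end{document}
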